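# A Short Convergence Proof for Orchestrated Value Mapping, with the Exact Learning-Rate Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short convergence proof for Orchestrated Value Mapping (Fatemi & Tavakoli, 2022). It rests on two elementary facts: (1) by the mean value theorem, a mapped update is an ordinary update multiplied by a ratio of two nearby slopes, and (2) a running average removes martingale noise and does not increase a limit superior. The published theorem cannot be proved as printed, because it is false: it fails on an MDP with one state. We prove its conclusion, for the same mappings and reward decompositions, under one further condition, namely that the running average of the regular-space learning rate tends to zero. We also show that this condition is necessary for every configuration that uses a non-affine mapping. Under the published hypotheses alone, the same proof bounds the limiting error.

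## 1 Introduction

A reinforcement learning agent can store its value estimates through an invertible mapping and update them in the mapped space. Pohlen et al. (2018) used this device to handle rewards of very different scales, and showed that it preserves the optimal values in deterministic environments. In stochastic environments, averaging in the mapped space creates a Jensen gap. For a logarithmic mapping, van Seijen et al. (2019) closed the gap with two learning rates: $\beta_{reg}$ in the regular space and $\beta_f$ in the mapped space. They proved convergence when the product of the two satisfies the usual conditions and $\beta_{reg}\to0$.

Fatemi & Tavakoli (2022), FT below, extended the method to general mappings and to any number of reward channels. Their Theorem 1 drops the requirement $\beta_{reg}\to0$, and they explicitly allow $\beta_{reg}$ to be constant. Their proof develops that of van Seijen et al. It compares the mapping with three auxiliary lines in eight configurations, and then invokes a general stochastic approximation lemma. We know of no other proof and no earlier correction.

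A related body of work concerns Q-Learning itself. Splitting its error into a contracting part and averaged noise goes back to Jaakkola et al. (1994) and Tsitsiklis (1994). Vanishing perturbations are treated by Bertsekas & Tsitsiklis (1996) and Singh et al. (2000), and recent expositions include Regehr & Ayoub (2021) and Belomestny et al. (2026). The idea of characterizing convergence through a weighted average of the disturbances appears in Wang et al. (1997). The probabilistic part of our proof is a compact version of these known arguments.

This paper shows that FT's theorem is false as stated, identifies the missing condition, and proves the corrected theorem. One identity replaces the auxiliary lines and all their cases. The stochastic approximation step is proved in full, so that beyond calculus we use only the Bellman contraction and martingale convergence.

## 2 Value Mapping

Consider a finite MDP with bounded rewards. Let $\mathcal X$ be its set of non-terminal state-action pairs; terminal states always have value zero. We assume that $\gamma<1$, or that $\gamma=1$ and every policy terminates with probability one. Some such assumption is needed even for Q-Learning, which never changes its estimate on an undiscounted zero-reward self-loop.

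Let $(TQ)(x)=\mathbb E[r+\gamma\max_{a'}Q(s',a')\mid x]$ be the Bellman operator, with fixed point $Q^*$. There are weights $w(x)\ge1$ and a constant $\kappa\in[0,1)$ such that

$$\|TQ-Q^*\|\le\kappa\|Q-Q^*\|,\qquad\text{where }\ \|Q\|:=\max_x|Q(x)|/w(x).\tag{1}$$

For $\gamma<1$, take $w=1$ and $\kappa=\gamma$. For $\gamma=1$, let $w(x)$ be the largest expected time to termination from $x$. It is finite and satisfies $\mathbb E[\max_{a'}w(s',a')\mid x]=w(x)-1$, so $\kappa=1-1/\max_x w(x)$ works (Bertsekas & Tsitsiklis, 1996, Chapter 2).

The admissible mappings are those of FT.

**Assumption 1.** The mapping $f$ is strictly monotone on its domain $[c_1,c_2]$.

**Assumption 2.** The mapping $f$ is:

1. continuous on $[c_1,c_2]$ and differentiable in the interior;
2. such that $0<\delta_1\le|f'|\le\delta_2<\infty$ in the interior;
3. convex or concave, not necessarily strictly ("semi-convex" or "semi-concave" in FT).

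The derivative is thus monotone and bounded, and by Darboux's theorem it has no jumps. Hence $f'$ is uniformly continuous. The convergence proof makes no other use of convexity.

### 2.1 Base Algorithm

Let $q$ be the current estimate at the visited pair and $d$ its temporal-difference (TD) error. Given learning rates $\beta_{reg},\beta_f\in(0,1]$, the new estimate $q^+$ is defined by

$$f(q^+)-f(q)=\beta_f\big(f(q+\beta_{reg}\,d)-f(q)\big).\tag{2}$$

For $\beta_{reg}=1$, this is plain averaging in the mapped space. Both van Seijen et al. and FT (Section 2.1) observe that such averaging is biased. FT's theorem nevertheless includes this case, because it constrains only the product $\beta_f\beta_{reg}$.

**Counterexample.** Take one state, $\gamma=0$, and $f(y)=y^2$ on $[1,3]$. Action $a$ pays $1$ or $3$ with equal probability, and action $a'$ always pays $2.1$. Alternate the actions, with $\beta_{reg}=1$ and with $\beta_f=1/n$ at the $n$-th use of each.

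The mapping is admissible and the TD errors are at most $2$ in absolute value. The products $\beta_f\beta_{reg}$ tend to zero, have infinite sum, and are square summable, both overall and for each action. So every hypothesis of FT's Theorem 1 holds. However, $Q_t(a)^2$ is the sample mean of the squared rewards of $a$, and therefore

$$Q_t(a)\to\sqrt5\ne2=Q^*(a)\quad\text{with probability one.}$$

Since $\sqrt5>2.1$, the limiting greedy action is also wrong. With one-step episodes, the example works for every $\gamma$.

## 3 Reward Decomposition

Write the reward as $r=\sum_{j=1}^L\lambda_jr^{(j)}$, with real weights $\lambda_j$. Channel $j$ has its own mapping $f_j$ and stores a table $\widetilde Q^{(j)}_t$. Set

$$Q^{(j)}_t:=f_j^{-1}\big(\widetilde Q^{(j)}_t\big),\qquad Q_t:=\sum_j\lambda_jQ^{(j)}_t.$$

At time $t$, the agent visits $x_t\in\mathcal X$ and observes a reward $r_t$ and a successor $s'_t$. All channels bootstrap from one action $\tilde a_t\in\arg\max_{a'}Q_t(s'_t,a')$. Their TD errors are

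$$d^{(j)}_t:=r^{(j)}_t+\gamma Q^{(j)}_t(s'_t,\tilde a_t)-Q^{(j)}_t(x_t).$$

As in FT, the shared action makes these add up to the TD error of Q-Learning:

$$d_t:=\sum_j\lambda_jd^{(j)}_t=r_t+\gamma\max_{a'}Q_t(s'_t,a')-Q_t(x_t).\tag{3}$$

## 4 Orchestration of Value Mappings

### 4.1 Algorithm

FT's Algorithm 1 applies (2) in every channel:

$$\widetilde Q^{(j)}_{t+1}(x_t):=\widetilde Q^{(j)}_t(x_t)+\beta_{f,t}\Big(f_j\big(Q^{(j)}_t(x_t)+\beta_{reg,t}\,d^{(j)}_t\big)-\widetilde Q^{(j)}_t(x_t)\Big).\tag{4}$$

All other entries stay unchanged. As in FT, the algorithm is taken to be well defined, meaning that each $f_j$ is evaluated only on its domain.

The pair $x_t$ and both learning rates may depend on the past. Let $\mathcal F_t$ be the history up to and including their choice. Given $\mathcal F_t$, the outcome $(r_t,s'_t)$ follows the law of the MDP at $x_t$.

### 4.2 Convergence

Put $\alpha_t:=\beta_{f,t}\beta_{reg,t}$ and $\alpha_t(x):=\alpha_t\mathbf 1\{x_t=x\}$. The *running average* at $x$ of a real sequence $u=(u_t)$ is defined by

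$$\langle u\rangle^x_0:=0,\qquad\langle u\rangle^x_{t+1}:=(1-\alpha_t(x))\langle u\rangle^x_t+\alpha_t(x)u_t.\tag{5}$$

It is linear and order preserving in $u$.

**Theorem 1.** *Let the channels be updated by (4), and suppose that, with probability one:*

1. *every $f_j$ satisfies Assumptions 1 and 2;*
2. *$|d^{(j)}_t|\le K$ for all $j$ and $t$, where $K$ is a constant;*
3. *$\sum_t\alpha_t(x)=\infty$ for every $x$;*
4. *$\sum_t\alpha_t(x)^2<\infty$ for every $x$.*

*With $y,z$ ranging over the interior of the domain of $f_j$, define*

$$\omega(b):=K\sum_j|\lambda_j|\sup_{|y-z|\le Kb}\left|\frac{f_j'(y)}{f_j'(z)}-1\right|.$$

*Then, with probability one,*

$$\limsup_t\|Q_t-Q^*\|\le\frac1{1-\kappa}\max_x\,\limsup_t\,\langle\omega(\beta_{reg})\rangle^x_t.\tag{6}$$

*Consequently, $Q_t\to Q^*$ on almost every run on which*

$$\langle\beta_{reg}\rangle^x_t\to0\quad\text{for every }x,\tag{$\star$}$$

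*and in particular when $\beta_{reg,t}\to0$. If every $f_j$ with $\lambda_j\ne0$ is affine, then $(\star)$ is not needed.*

Conditions 1–4 are FT's, with the sums read per pair as usual, since a pair that is never visited cannot be learned. Their fifth condition, $\alpha_t\to0$, follows from the fourth. The proof is in Appendix A.

The next result, proved in Appendix B, shows that $(\star)$ cannot be weakened.

**Theorem 2.** *Fix $\mathcal X$, $\gamma$, the weights $\lambda_j$, and admissible mappings $f_j$. Suppose that some $f_k$ with $\lambda_k\ne0$ is not affine. Then there are an MDP, a reward decomposition, and an initialization for which (4) is always well defined, condition 2 holds, and the following is true. For any behavior and learning rates satisfying conditions 3 and 4, with probability one, $Q_t\to Q^*$ if and only if $(\star)$ holds.*

Thus, as a guarantee over all MDPs and decompositions, FT's conclusion is valid exactly when the mappings in use are affine or $(\star)$ holds. Theorem 1 covers both cases.

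### 4.3 Remarks

#### The Gap in the Published Proof

FT's Lemma 2 states that the increment of channel $j$ is $\alpha_t(d^{(j)}_t+e)$, with $|e|\le\alpha_t(\delta_2/\delta_1-1)|d^{(j)}_t|$. Its proof obtains this bound for a different quantity: the $e$ for which the increment is $\alpha_td^{(j)}_t+e$. One factor of $\alpha_t$ is therefore counted twice. Without that factor, the bound need not tend to zero.

#### Constant Learning Rate in the Regular Space

If $\beta_{reg,t}=b$ for all $t$, then (6) bounds the limiting error by $\omega(b)/(1-\kappa)$. Suppose each $f_j'$ is Lipschitz with constant $M_j$, as holds for FT's Log and LogLin mappings. Then

$$\omega(b)\le bK^2\sum_j|\lambda_j|M_j/\delta^{(j)}_1,$$

so the limiting error is $O(b)$.

This order is attained. Keep only action $a$ in the counterexample, with $\beta_{reg,t}=b$ and $\beta_{f,t}=1/(t+1)$. The update becomes

$$Q_{t+1}^2=(1-\alpha_t)Q_t^2+\alpha_t\big[r_t^2-(1-b)(r_t-Q_t)^2\big].$$

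With $\Delta_t=Q_t-2$, the bracket has conditional mean $4+b-(1-b)\Delta_t^2$. Lemma 1 of Appendix A gives $4\Delta_t+\Delta_t^2+(1-b)\langle\Delta^2\rangle_t\to b$ almost surely. Since $|\Delta_t|\le1$, it follows that $\limsup_t|\Delta_t|\ge b/6$.

#### Learning Rates without a Limit

Condition $(\star)$ is strictly weaker than the condition $\beta_{reg,t}\to0$ of van Seijen et al. Take a single pair and $\alpha_t=1/(t+1)$, so that (5) is the arithmetic mean. Let $\beta_{reg,t}=1$ when $t$ is a perfect square and $\beta_{reg,t}=\alpha_t$ otherwise, with $\beta_{f,t}=\alpha_t/\beta_{reg,t}$. Then $(\star)$ holds, although $\beta_{reg,t}=1$ infinitely often.

## 5 Conclusion

Orchestrated Value Mapping is Q-Learning with each channel's TD error multiplied by a ratio of two slopes. The slopes are taken at most $K\beta_{reg}$ apart, so the ratio tends to one as $\beta_{reg}\to0$. Decreasing $\beta_f$ alone does not have this effect. This observation gives the convergence proof and explains why the published statement fails. For non-affine mappings, the guarantee holds exactly when $\beta_{reg}$ vanishes on average.

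## References

- D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin, and N. Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.
- D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- M. Fatemi and A. Tavakoli. Orchestrated value mapping for reinforcement learning. *ICLR*, 2022. arXiv:2203.07171.
- T. Jaakkola, M. I. Jordan, and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6:1185–1201, 1994.
- T. Pohlen et al. Observe and look further: Achieving consistent performance on Atari. arXiv:1805.11593, 2018.
- M. T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.
- S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38:287–308, 2000.
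- J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.
- H. van Seijen, M. Fatemi, and A. Tavakoli. Using a logarithmic mapping to enable lower discount factors in reinforcement learning. *NeurIPS*, 2019. arXiv:1906.00572.
- I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni. Weighted averaging and stochastic approximation. *Mathematics of Control, Signals, and Systems*, 10:41–60, 1997.
- D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## A Proof of Theorem 1

Call a sequence $(n_t)$ *bounded noise* if it is uniformly bounded, $n_t$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E[n_t\mid\mathcal F_t]=0$. We use two lemmas, both proved below. The first collects standard facts about averages.

> **Lemma 1.** Fix $x$ and assume conditions 3 and 4.
>
> (a) If $z_t$ obeys the recursion in (5) from any initial value, then $z_t-\langle u\rangle^x_t\to0$.
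>
> (b) For every real sequence $u$, $\ \limsup_t|\langle u\rangle^x_t|\le\limsup_t|u_t|$.
>
> (c) If $n$ is bounded noise, then $\langle n\rangle^x_t\to0$ with probability one.

The second accounts for the mappings.

> **Lemma 2.** Under conditions 1 and 2,
> $$Q_{t+1}(x_t)=Q_t(x_t)+\alpha_t(d_t+e_t),\qquad\text{with }\ |e_t|\le\omega(\beta_{reg,t}).$$

Let $\Delta_t:=Q_t-Q^*$ and $D:=\limsup_t\|\Delta_t\|$. Each $Q^{(j)}_t$ takes values in the bounded domain of $f_j$, so $D<\infty$.

By (3), $n_t:=d_t-(TQ_t-Q_t)(x_t)$ is bounded noise. Lemma 2 gives, for every $x$ and $t$,

$$\Delta_{t+1}(x)=(1-\alpha_t(x))\Delta_t(x)+\alpha_t(x)\big[(TQ_t-Q^*)(x)+n_t+e_t\big].$$

By Lemma 1(a), $\Delta_t(x)$ equals the sum of the running averages of the three terms in the bracket, up to $o(1)$. Apply (1) and Lemma 1(b) to the first term, Lemma 1(c) to the second, and Lemma 2 to the third. With probability one,

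$$\limsup_t|\Delta_t(x)|\le\kappa\,w(x)D+\limsup_t\,\langle\omega(\beta_{reg})\rangle^x_t.$$

Divide by $w(x)\ge1$ and maximize over the finitely many $x$. This gives

$$D\le\kappa D+\max_x\,\limsup_t\,\langle\omega(\beta_{reg})\rangle^x_t,$$

which is (6).

In the affine case $\omega=0$, so $D=0$. In general, $\omega$ is nondecreasing and finite. Moreover, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, because each $f_j'$ is uniformly continuous and bounded away from zero. For $b,\varepsilon\in(0,1]$ we have $\omega(b)\le\omega(\varepsilon)+\omega(1)\,b/\varepsilon$. Under $(\star)$, (6) therefore gives $D\le\omega(\varepsilon)/(1-\kappa)$ for every $\varepsilon$, and so $D=0$. Finally, $\beta_{reg,t}\to0$ implies $(\star)$ by Lemma 1(b). ∎

### Proof of Lemma 1

We drop $x$ from the notation, so that $\alpha_t$ stands for $\alpha_t(x)$. Condition 3 gives $\prod_{t\ge N}(1-\alpha_t)=0$ for every $N$.

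(a) The difference is multiplied by $1-\alpha_t$ at each step.

(b) If $|u_t|\le c$ for all $t\ge N$, then $|\langle u\rangle_{t+1}|-c\le(1-\alpha_t)(|\langle u\rangle_t|-c)$ for those $t$. Iterating gives $\limsup_t|\langle u\rangle_t|\le c$.

(c) A square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum (Williams, 1991, Section 12.13). By condition 4, $\sum_t\alpha_tn_t$ therefore converges, and its tails $R_t:=\sum_{i\ge t}\alpha_in_i$ tend to zero. Since $R_t=\alpha_tn_t+R_{t+1}$,

$$\langle n\rangle_{t+1}+R_{t+1}=(1-\alpha_t)\big(\langle n\rangle_t+R_t\big)+\alpha_tR_t.$$

Parts (a) and (b) hold path by path, so they give $\langle n\rangle_t+R_t\to0$. Hence $\langle n\rangle_t\to0$. ∎

### Proof of Lemma 2

Fix $j$, and write $q=Q^{(j)}_t(x_t)$, $q^+=Q^{(j)}_{t+1}(x_t)$, and $d=d^{(j)}_t$. Since $f_j$ is strictly monotone and $\beta_{f,t}\in(0,1]$, the point $q^+$ lies between $q$ and $q+\beta_{reg,t}d$. Applying the mean value theorem to each side of (2) gives points $y,z$ in that interval with

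$$f_j'(z)\,(q^+-q)=\beta_{f,t}\,f_j'(y)\,\beta_{reg,t}\,d.$$

Thus

$$q^+=q+\alpha_t\rho_jd,\qquad\text{where }\ \rho_j:=\frac{f_j'(y)}{f_j'(z)}\ \text{ and }\ |y-z|\le K\beta_{reg,t}.$$

If $d=0$, take $\rho_j=1$. Multiply by $\lambda_j$, sum over $j$, and use (3). The claim follows with $e_t=\sum_j\lambda_j(\rho_j-1)d^{(j)}_t$. ∎

## B Proof of Theorem 2

Sufficiency of $(\star)$ follows from Theorem 1, so we prove necessity.

Write $f=f_k$. Replacing $f$ by $-f$ does not change (2), so we may assume that $f'$ is nondecreasing. Since $f$ is not affine, $f'$ is not locally constant. Choose an interior point $q$ such that $f'$ is constant on no neighborhood of $q$. Choose $h>0$ so that $I=[q-h,q+h]$ lies in the interior of the domain.

Let every action end the episode. At every pair, channel $k$ pays $v_t=q\pm h$ with equal probability, and it is initialized in $I$. Every other channel pays a constant from its domain and is initialized at that constant, so it never moves. The reward is the weighted sum of the channel rewards. Since $\lambda_k\neq0$, each channel reward is a function of this sum.

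Channel $k$ stays in $I$, so (4) is well defined and condition 2 holds with $K=2h$. Fix $x$, and put $y_t:=Q^{(k)}_t(x)$ and $b_t:=\beta_{reg,t}$. Then $Q_t(x)-Q^*(x)=\lambda_k(y_t-q)$.

Define

$$G(y,v,b):=\frac{f(y+b(v-y))-f(y)}{b}=(v-y)\int_0^1f'\big(y+\theta b(v-y)\big)\,d\theta.$$

The integral form shows that $G$ extends to a bounded, uniformly continuous function on $I\times I\times[0,1]$. The mean of $G(q,v,b)$ over $v=q\pm h$ is

$$\varphi(b):=\frac h2\int_0^1\big(f'(q+\theta bh)-f'(q-\theta bh)\big)\,d\theta.$$

This function is nondecreasing, and by the choice of $q$ it is positive for $b>0$. Also, $n_t:=G(q,v_t,b_t)-\varphi(b_t)$ is bounded noise.

Let $z_t:=f(y_t)-f(q)$. The update (4) reads $z_{t+1}=z_t+\alpha_t(x)G(y_t,v_t,b_t)$. Equivalently,

$$z_{t+1}=(1-\alpha_t(x))z_t+\alpha_t(x)\big[\varphi(b_t)+n_t+\eta_t\big],$$

where $\eta_t:=z_t+G(y_t,v_t,b_t)-G(q,v_t,b_t)$.

On the event $Q_t\to Q^*$ we have $y_t\to q$, and hence $z_t\to0$ and $\eta_t\to0$. Lemma 1 then gives $\langle\varphi(\beta_{reg})\rangle^x_t\to0$ almost surely on this event.

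Finally, $b\le\varepsilon+\varphi(b)/\varphi(\varepsilon)$ for all $b,\varepsilon\in(0,1]$. Averaging gives $\limsup_t\langle\beta_{reg}\rangle^x_t\le\varepsilon$ for every $\varepsilon$. As $x$ was arbitrary, $(\star)$ holds. ∎
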